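\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{xspace}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1.}\xspace}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\imin}{i_{\min}}
\newcommand{\allall}{\textsc{All-to-all Communication}\xspace}
\newcommand{\Min}{\textnormal{\textsc{Min}}}
\newcommand{\Max}{\textnormal{\textsc{Max}}}
\newcommand{\Race}{\textnormal{\textsc{Race}}\xspace}
\newcommand{\Bound}{\textnormal{\textsc{Bound}}\xspace}
\newcommand{\Fraction}{\textnormal{\textsc{Fraction}}\xspace}
\newcommand{\Scale}{\textnormal{\textsc{Scale}}\xspace}
\newcommand{\Mults}{\textnormal{\textsc{Multiplicities}}\xspace}
\newcommand{\var}[1]{\mathit{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
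\newtheorem{claim}{Claim}

\begin{document}

\title{All-to-all Communication in Anonymous Dynamic Congested Systems\\ with Logarithmic Memory:\\ Near-Linear Time on Vertex Expanders, Quadratic Time in General}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic all-to-all communication among $n$ anonymous nodes whose undirected links are rearranged by an adversary in every round. The nodes know only the number $\ell\geq 1$ of distinguished nodes, and a number $\cT$ such that the links of any $\cT$ consecutive rounds form a connected graph. Every node must write all input messages, of $O(\log n)$ bits each, with their multiplicities to a write-only output. Messages and working memory have $O(\log n+\log\cT)$ bits.

For constant $\cT$, Kowalski and Mosteiro stated a bound of $\widetilde O(n^{3+2\cT(1+\epsilon)}/\ell)$ rounds for this problem. Later algorithms take roughly cubic time, and they either use polynomial memory or only count the nodes. We solve the full problem within the memory limit in $O(\cT n^2)$ rounds, by an algorithm that also adapts to the expansion of the network. If the unions of $\cT$ consecutive graphs have vertex expansion $\alpha\le 1$, it stops after $O(\cT^2 n\log^3 n/\alpha)$ rounds, without knowing $\alpha$. For constant $\cT$ and $\alpha$ this is optimal up to a polylogarithmic factor. If a lower bound $\imin$ on the isoperimetric numbers of these unions is known, then $n'$ different messages are delivered and counted in $O(n'\cT^2 n\log^2 n/\imin)$ rounds. For constant $n'$ and $\cT$, and for $\imin\geq 1$, this is optimal up to a factor $O(\log^2 n)$.
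\end{abstract}

\section{Introduction}
\label{sec:intro}

In the \allall problem, each node holds an input message and has to learn which messages are present in the system and how many nodes hold each of them. A solution emulates one broadcast round of a fully connected system. Kowalski and Mosteiro~\cite{KM22} posed the problem for Anonymous Dynamic Congested Systems (ADCS). There, nodes have no identifiers and do not know their number $n$. Links change in every round and connect the system only over periods of $\cT$ rounds. Both the messages and the working memory are logarithmic, and the only asymmetry is a known number $\ell$ of distinguished nodes, called \emph{supervisors}. For constant $\cT$ and any constant $\epsilon>0$, their main theorem states a bound of
\begin{equation}
O\left(\frac{n^{1+2\cT(1+\epsilon)}}{\ell\,\imin^2}\log n\log\frac n\ell+\frac{n'\log^2 n}{\ln(1+\imin)}\right)
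\label{eq:old}
\end{equation}
rounds. Here $n'$ is the number of different messages, and $\imin$ is a lower bound on the isoperimetric number that is given to the nodes. If none is given, $\imin$ is replaced by $2/n$.

Three later results are the closest to ours. Di Luna and Viglietta~\cite{DV25} solve the problem in $O(\cT n^3)$ rounds with one supervisor. Castronuovo, Dennunzio and Margara~\cite{CDM} solve it in $O(n^3)$ rounds for $\cT=1$ and any $\ell$, and faster if the nodes are told their degrees in advance or the time needed for a broadcast. Both works use polynomial memory. Berenbrink et al.~\cite{BEF} keep the memory logarithmic and compute $n$, with one supervisor, in $O(\cT n^3\log n)$ rounds.

Can the whole problem be solved in less than cubic time with logarithmic memory? And can the nodes profit from a well-connected network when nobody has promised them one? We answer both questions positively.

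\parhead{Our Contributions and Approach}
Let $D\le n$ be the temporal diameter, measured in blocks of $\cT$ rounds. The nodes do not know it. Define
\begin{equation}
\tau=\frac{\cT^2 n\log^3 n}{\min\{1,\imin\}}\ \ \text{ if $\imin$ is unknown,}
\qquad\qquad
\tau=\frac{\cT^2 n\log^2 n}{\imin}\ \ \text{ if $\imin$ is known.}
\label{eq:tau}
\end{equation}
For all known $\ell\ge1$ and $\cT\ge 1$, we solve \allall deterministically in
\[
O\big(\min\{\,\cT n^2,\ \ \tau+\cT nD,\ \ n'\tau\,\}\big)
\]
rounds, with messages and working memory of $O(\log n+\log\cT)$ bits (Theorem~\ref{thm:main}). Table~\ref{tab:results} compares this with earlier work.

The first term holds on every ADCS. For $\cT=1$ it matches the token-forwarding algorithm of~\cite{KLO}, which needs identifiers and has no memory limit. For constant $\cT$, the second term is $O(n\log^3 n)$ on networks of constant vertex expansion, where $\Omega(n)$ rounds can be necessary. The third term lowers the dependence on $1/\imin$ from quadratic to linear. For known $\imin\geq1$ and constant $n'$ and $\cT$, it is within a factor $O(\log^2 n)$ of optimal. We do not claim that quadratic time is optimal in the worst case.

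\begin{table}[htbp]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|l|c|l}
Ref. & Task & Further assumptions & Memory & Rounds\\
\hline
\cite{KM22} & all-to-all & none & $O(\log n)$ & $\widetilde O(n^{3+2\cT(1+\epsilon)}/\ell)$\\
 & & $\imin$ known & $O(\log n)$ & Equation~\eqref{eq:old}\\
\hline
\cite{DV25} & all-to-all & $\ell=1$ & polynomial & $O(n^3)$\\
\hline
\cite{BEF} & counting & $\ell=1$ & $O(\log n)$ & $O(n^3\log n)$\\
\hline
\cite{CDM} & all-to-all & $\cT=1$ & polynomial & $O(n^3)$\\
 & & $\cT=1$, degree known before sending & polynomial & $O(n^2)$\\
 & & $D$ known & $O(n\log n)$ & $O(nD)$\\
\hline
this & all-to-all & none & $O(\log n)$ & $O(n^2)$\\
work & & none & $O(\log n)$ & $O(n\log^3 n/\min\{1,\imin\}+nD)$\\
 & & vertex expansion $\alpha\le1$, unknown & $O(\log n)$ & $O(n\log^3 n/\alpha)$\\
 & & $\imin$ known & $O(\log n)$ & $O(n'n\log^2 n/\imin)$
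\end{tabular}
\caption{Terminating deterministic algorithms for anonymous dynamic networks with $O(\log n)$-bit messages and unknown $n$, for constant $\cT$. Memory is in bits per node. The bounds of~\cite{KM22} are quoted as stated there; see the end of Section~\ref{sec:all}.}
\label{tab:results}
\end{table}

The main obstacle to fast distribution of potential is that a node learns its degree only after it has sent its message. The algorithms of~\cite{KM22,BEF} therefore move only an $O(1/n)$ fraction of the difference of potentials over a link. We move one unit from the higher endpoint to the lower one, however small the difference is. A node of high degree may then overshoot, and the variance of the potentials may grow. We measure progress instead by the largest surplus of a set $S$ of nodes, after deducting an allowance proportional to $|S|(n-|S|)$. The key inequality (Lemma~\ref{lem:inv}) shows that this allowance pays for all the overshooting of a round, for all sets at once. Each link leaving an extremal set then counts as progress, so the rate of convergence is linear in the isoperimetric number. Doubling the potentials between phases gives any polynomial precision in $O(\log n)$ phases.

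This process counts one set of nodes at a time. To count all messages together, we show that the class-splitting method of~\cite{CDM} can be run without its table of classes.

\parhead{Roadmap}
Section~\ref{sec:related} reviews earlier work and lists the ideas that we take from it. The model is fixed in Section~\ref{sec:model}, and Section~\ref{sec:prel} contains two lower bounds and the facts we need about flooding. Section~\ref{sec:all} proves the main theorem from its components, which are developed in Sections~\ref{sec:mult} and~\ref{sec:count}.

\section{Related Work}
\label{sec:related}

Deterministic counting in anonymous networks needs a distinguished node~\cite{MCS}, and the number of such nodes has to be known~\cite{KMmulti}. The first polynomial algorithm for dynamic networks was \textsc{Methodical Counting}~\cite{KM20}, which was extended in~\cite{KMmulti,KM22} and simplified and accelerated in~\cite{BEF}. We follow its outline: estimate the size, distribute potential, and reject a low estimate by an alarm that only few nodes can initially lack. With unrestricted messages, history trees give linear time~\cite{DV22}. The algorithm of~\cite{DV25} transmits such a tree in logarithmic pieces. One-bit messages are studied in~\cite{BDV,CDM}.

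We owe the most to Castronuovo, Dennunzio and Margara~\cite{CDM}. They obtain an upper bound on $n$ in $O(n^3)$ rounds, with one-bit messages and logarithmic memory, by moving single units across one common threshold per round. Lemma~\ref{lem:few} adapts their argument about the first nodes to reach a given potential. They also bound the sum of the $k$ largest potentials by a strictly concave function of $k$, which is the role of our allowance. What we add is an analysis of transfers across all thresholds in the same round, with a single measure of progress that responds to expansion. Section~\ref{sec:mult} uses their method of either splitting a class or finding the ratio of two class sizes, and their way of checking a flood by comparing results. Their nodes store all classes. Ours store only their own.

Unit transfers are classical in load balancing. In the algorithm of~\cite{AAMR,Ghosh}, a node passes a token to each neighbor that has at least $2d+1$ fewer tokens, where $d$ is the maximum degree. Ghosh et al.~\cite{Ghosh} prove a time bound linear in the inverse of the edge expansion. If only $d<n$ is known, this margin can leave a difference of order $n^2$ between the ends of a path. Our rule has no margin and reaches a difference of order $n$. Updates that use only the sign of a difference also appear in distributed optimization~\cite{ZYB}.

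For nodes with identifiers and $\cT=1$, token forwarding solves the problem in $O(n^2)$ rounds~\cite{KLO}, and algorithms that forward one token per message need $\Omega(n^2/\log n)$ rounds~\cite{Dutta}. The latter bound does not cover general algorithms.

\section{Problem and Model}
\label{sec:model}

We use the ADCS model of~\cite{KM22}. A set $V$ of $n\geq 2$ nodes runs one deterministic program in synchronous rounds, starting together. Exactly $\ell\geq1$ nodes carry a bit that marks them as supervisors. Each node has an input message of $O(\log n)$ bits, read as an integer, and $n'$ is the number of different input messages. Every node must output each of them once, together with the number of nodes that hold it. In our algorithms all nodes stop in the same round.

In each round an adversary chooses a simple undirected graph on $V$. Each node sends one message, the same to all its neighbors, without knowing how many they are. It then reads the received messages one at a time. Messages and working memory are limited to $O(\log n+\log \cT)$ bits, which is $O(\log n)$ whenever $\cT$ is polynomial in $n$. A node may output one message and its multiplicity per round. We never read the output back.

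The rounds are divided into consecutive \emph{blocks} of $\cT$ rounds. The \emph{union graph} of a block is the simple graph of all links that appear in it. We call the evolving graph \emph{$\cT$-connected} if every union graph is connected. This is implied by the connectivity assumption of~\cite{KM22}. The nodes know $\ell$ and $\cT$. All our procedures start and end at block boundaries, and their guarantees hold from any such boundary. Logarithms written $\log$ are binary.

Let $\imin\geq 2/n$ be a lower bound on the \emph{isoperimetric numbers} of the union graphs. That is, in every union graph, each set $X$ with $|X|\le n/2$ has at least $\imin|X|$ links to $V\setminus X$. The value $2/n$ is always valid, and always $\imin<n$. When $\imin$ is \emph{known}, the nodes use only $\eta_0$, the largest power of two not exceeding it. The evolving graph has \emph{vertex expansion} $\alpha\in(0,1]$ if, in every union graph, each such $X$ has at least $\alpha|X|$ neighbors outside $X$. The \emph{temporal diameter} $D$ is the least integer such that a value held by any node at any block boundary reaches all nodes within $D$ blocks, if every node that has it forwards it in every round.

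\section{Preliminaries}
\label{sec:prel}

\subsection{Impossibility Results}

The following two bounds hold even if the nodes know $n$ and have unlimited memory.

\begin{observation}
\label{obs:hubs}
For every integer $1\le i\le n/2$, there is a $\cT$-connected evolving graph with $\imin=i$ on which \allall takes at least $\cT(n-1)/(2i)$ rounds, even for $n'\le2$.
\end{observation}

\begin{proof}
Links appear only in the last round of each block. In that round $2i$ nodes, the hubs, are adjacent to all nodes, and there are no other links. Let $|X|\le n/2$. One of $X$ and $V\setminus X$ contains at least $i$ hubs, so at least $i|X|$ links leave $X$.

Fix two nodes $u$ and $v$. All inputs are $0$, except that the input of $u$ is $0$ or $1$. In the first $\lfloor (n-2)/(2i)\rfloor$ blocks, use disjoint sets of hubs that avoid $u$ and $v$. A node that is not a hub hears only the current hubs. By induction on these blocks, only $u$ and the nodes that have been hubs have states that depend on the input of $u$. Hence $v$ cannot finish before the end of block $\lfloor (n-2)/(2i)\rfloor+1\geq (n-1)/(2i)$.
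\end{proof}

\begin{observation}
\label{obs:bits}
With inputs of $2\lceil\log n\rceil$ bits and messages of $O(\log n)$ bits, \allall takes $\Omega(n)$ rounds on every static connected graph of bounded degree, and in particular on bounded-degree expanders.
\end{observation}

\begin{proof}
Fix a node and its input. The other inputs can form at least $\binom{n^2-1}{n-1}\geq n^{n-1}$ different sets, all of which the node must tell apart. It receives $O(\log n)$ bits per round.
\end{proof}

\subsection{Flooding and Expansion in Evolving Graphs}

We write $\Min_s(y:P)$ for the following \emph{flood}. Nodes that satisfy condition $P$ start with their value $y$, and the others with $\infty$. If $P$ is omitted, all nodes contribute. For $s$ blocks every node sends the smallest value it has seen, and that value is its result at the end. Tuples are compared lexicographically, and $\Max_s$ is defined symmetrically. A flood is \emph{exact} if all nodes obtain the true extremum. This is always the case for $s\geq D$.

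\begin{lemma}
\label{lem:flood}
Consider a $\cT$-connected evolving graph.

\emph{(i)} If at most $K$ nodes start without the extremum, then a flood of $s\geq K/\max\{1,\imin\}$ blocks is exact. In particular, $D\le\lceil n/\max\{1,\imin\}\rceil\le n$.

\emph{(ii)} If the vertex expansion is $\alpha$, then $D=O(\log n/\alpha)$.
\end{lemma}

\begin{proof}
Let $A\neq\emptyset$ be the set of nodes that have the extremum at the start of a block, and let $U$ be the set of nodes that still lack it at the end. The union graph has no link between $A$ and $U$. The remaining nodes, which form a set $X$, learn the extremum in this block.

(i) Suppose $U\neq\emptyset$, and let $Y$ be the smaller of $A$ and $U$. Then $|Y|\le n/2$ and all links leaving $Y$ end in $X$. So $\imin|Y|\le|Y||X|$, and the integer $|X|$ is at least $\max\{1,\imin\}$. If some node lacked the extremum after $s$ blocks, at least $K$ others would have learned it, a contradiction.

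(ii) If $|A|\le n/2$, then $|A\cup X|\geq(1+\alpha)|A|$. Otherwise $|U|<n/2$, and so $|U|\le|U\cup X|/(1+\alpha)$. Each case occurs in $O(\log n/\alpha)$ blocks before all nodes are informed.
\end{proof}

To combine two procedures $P_1$ and $P_2$ for the same task, we use the usual doubling of budgets. For $b=1,2,4,\dots$, the procedure $\Race(P_1,P_2)$ runs $P_1$ from scratch for $b$ blocks and then $P_2$ from scratch for $b$ blocks. It ends as soon as one of these runs stops. Summing the budgets gives the following.

\begin{observation}
\label{obs:race}
If each $P_j$ stops at all nodes simultaneously within $t_j$ blocks, then $\Race(P_1,P_2)$ stops at all nodes simultaneously within $O(\min\{t_1,t_2\})$ blocks.
\end{observation}

\section{All-to-all Communication}
\label{sec:all}

Our algorithm is built from three procedures. Each of them respects the limits on messages and memory, and stops at all nodes simultaneously.
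\begin{itemize}
\item \Bound returns a common integer $N$ with $n\le N<6n$ in $O(\cT n^2)$ rounds (Theorem~\ref{thm:bound}).
\item $\Fraction(M)$ takes a set $M$ of nodes, each node knowing whether it belongs to $M$. It returns $|M|/n$ in $O(\tau)$ rounds (Theorem~\ref{thm:fraction}).
\item $\Mults(N)$ takes an integer $N$ with $n\le N<6n$. In $O(\cT nD)$ rounds it tells each node the multiplicity of its own message, and the rank of that message among the $n'$ different ones (Theorem~\ref{thm:mult}).
\end{itemize}

Algorithm~\ref{alg:many} is meant for many different messages. It computes all multiplicities first and then delivers the messages by rank, with floods of guessed length. The ranks keep a node from skipping a message when a flood is too short. Algorithm~\ref{alg:few} is meant for few different messages, and counts them one after another. The \allall algorithm is the \Race of the two. Across the restarts, each node remembers the largest message it has output, and suppresses any output whose message is not larger.

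\begin{algorithm}[htbp]
\caption{Delivery of many messages, for a node with input message $m$.}
\label{alg:many}
\DontPrintSemicolon
$N\gets\Race\big(\Bound,\ \ell/\Fraction(\text{supervisors})\big)$\label{ln:size}\;
$\langle\var{count},\var{rank}\rangle\gets\Mults(N)$; \ $\var{written}\gets0$\;
\For{$s=1,2,4,\dots$}{
  \For{$r=1$ \KwTo $N$}{
    $y\gets\Min_s(\langle m,\var{count}\rangle:\var{rank}=r)$\;
    \lIf{$y\neq\infty$ {\bf and} $\var{written}=r-1$}{{\bf output} $y$; \ $\var{written}\gets r$}
  }
  \lIf{$\Min_N(\var{written})=\Max_N(\var{rank})$}{\Return}
}
\end{algorithm}

\begin{algorithm}[htbp]
\caption{Delivery of few messages, for a node with input message $m$.}
\label{alg:few}
\DontPrintSemicolon
$n\gets\ell/\Fraction(\text{supervisors})$\;
$F\gets\lceil n/\max\{1,\eta_0\}\rceil$ if $\imin$ is known, and $F\gets n$ otherwise\;
$m^*\gets\Min_F(m)$\;
\While{$m^*\neq\infty$}{
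  {\bf output} $\langle m^*,\ n\cdot\Fraction(\text{nodes with }m=m^*)\rangle$\;
  $m^*\gets\Min_F(m:m>m^*)$\;
}
\end{algorithm}

\subsection{Analysis of \allall}

\begin{theorem}
\label{thm:main}
Consider an ADCS with a $\cT$-connected evolving graph, $n\geq2$ nodes and $\ell\geq1$ supervisors, where $\cT$ and $\ell$ are known. Let the input messages have $O(\log n)$ bits, let $n'$ of them be different, and let $\tau$ be as in Equation~\eqref{eq:tau}. Then the \allall algorithm solves the problem in
\[
O\big(\min\{\,\cT n^2,\ \ \tau+\cT nD,\ \ n'\tau\,\}\big)\ \text{ rounds,}
\]
with messages and working memory of $O(\log n+\log\cT)$ bits, and all nodes stop simultaneously. No knowledge of $n$, $n'$, $D$ or the degrees is used.
\end{theorem}

\begin{proof}
Consider Algorithm~\ref{alg:many}. By Theorems~\ref{thm:bound} and~\ref{thm:fraction} and Observation~\ref{obs:race}, Line~\ref{ln:size} gives $n\le N<6n$ in $O(\min\{\cT n^2,\tau\})$ rounds. By Theorem~\ref{thm:mult}, the values $\var{count}$ and $\var{rank}$ are correct after $O(\cT nD)$ further rounds. In iteration $r$ of the inner loop, the only finite value in circulation is the correct pair of rank $r$. So each node outputs a prefix of the sorted list of pairs. The floods of length $N$ are exact by Lemma~\ref{lem:flood}. Hence all nodes return together, and they do so exactly when every node has output all $n'$ pairs. This happens at the latest for the first $s\geq D$, so the loops take $O(ND)$ blocks. The total is $O(\min\{\cT n^2,\tau\}+\cT nD)$ rounds. Since $D\le n$, this gives the first two terms.

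In Algorithm~\ref{alg:few} all floods are exact by Lemma~\ref{lem:flood}, so it outputs the same sorted list. It makes $n'+1$ calls of \Fraction and $n'+1$ floods. A flood takes $\cT F=O(\tau)$ rounds, so the total is $O(n'\tau)$.

An interrupted run of either algorithm produces a prefix of the sorted list. With repetitions suppressed, the \Race therefore outputs every pair exactly once, and Observation~\ref{obs:race} gives the time bound. Outside the three procedures, a node stores and sends a constant number of input messages and of integers polynomial in $n$ and $\cT$.
\end{proof}

\begin{corollary}
\label{cor:exp}
Under the assumptions of Theorem~\ref{thm:main}, if the evolving graph has vertex expansion $\alpha\in(0,1]$, then the algorithm for unknown $\imin$ takes $O(\cT^2 n\log^3 n/\alpha)$ rounds.
\end{corollary}

\begin{proof}
We may take $\imin=\max\{\alpha,2/n\}$, and $D=O(\log n/\alpha)$ by Lemma~\ref{lem:flood}. Apply the second term of the theorem.
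\end{proof}

For constant $\cT$ and $\alpha$, Observation~\ref{obs:bits} shows that the corollary is tight up to a factor $O(\log^3 n)$. For constant $\cT$ and $n'$ and known $\imin\geq1$, Observation~\ref{obs:hubs} shows that the term $n'\tau$ is tight up to a factor $O(\log^2 n)$.

\parhead{Comparison with Equation~\eqref{eq:old}}
Let $\cT$ be constant and $\imin$ known, and read the logarithms in~\eqref{eq:old} as at least $1$. By Lemma~\ref{lem:flood}, our bound is $\widetilde O(n/\imin+n^2/\max\{1,\imin\})$. This is polynomially smaller than the first term of~\eqref{eq:old} whenever $\cT\geq2$ or $\ell\,\imin\le n$.

In the remaining range, expression~\eqref{eq:old} can be smaller than our bound, but its derivation does not support it there. First, it relies on a broadcast time of $\cT\ln n/\ln(1+\imin)$, which fails on the graphs of Observation~\ref{obs:hubs}. Second, it charges one computation of a multiplicity, at $O(n^2\log n/\imin^2)$ rounds for $\cT=1$, whereas that algorithm performs $n'$ of them. Our $\tau$ is smaller than this cost per message when $\imin=o(n/\log n)$, and is never larger by more than a factor $O(\log n)$. Our proofs use no result of~\cite{KM22}.

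\section{Counting the Copies of All Input Messages}
\label{sec:mult}

In \Mults (Algorithm~\ref{alg:mult}) each node has a \emph{label} $\lambda$. It consists of the input message, the supervisor bit and a serial number, in this order. The nodes with the same label form a \emph{class}, and we use the same symbol for a class and its label. A node may also have a rational \emph{weight} $w$. We then call it \emph{weighed}, and otherwise we write $w=\bot$. Weights will be proportional to class sizes.

As in~\cite{CDM}, each iteration counts the links between two classes from both sides, and either splits a class or finds the ratio of the two sizes. Two choices make a table of classes unnecessary. Only one family of comparable weights is maintained, so a node needs to store only its own weight. And the two classes are chosen so that a node needs to count only the messages with the smallest relevant label.

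The floods written $\Min$ and $\Max$ without a subscript are \emph{checked}. Such a flood lasts $s$ blocks and is followed by one block in which every node sends its result. A node that hears a result different from its own sets its flag $\var{error}$ to $1$. A node also sets the flag if an assignment is undefined, or would give $w$, $\sigma$, $\omega$ or $\var{count}$ a reduced numerator or denominator above $N$. It then skips that assignment. Every node takes part in every flood, so the schedule of an attempt depends only on $N$, $s$ and $\cT$.

\begin{algorithm}[htbp]
\caption{$\Mults(N)$, for a node with input message $m$ and supervisor bit $z$.}
\label{alg:mult}
\DontPrintSemicolon
\For(\tcp*[f]{attempts}){$s=1,2,4,\dots$}{
  $\lambda\gets\langle m,z,0\rangle$; \ $w\gets\bot$; \ $\var{error},\sigma,\omega,\var{rank},\var{reported}\gets0$\;
  \For(\tcp*[f]{Weighing Part}){$j=1$ \KwTo $3N$}{
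    $W\gets\Min(\lambda:w\neq\bot)$; \ $U\gets\Min(\lambda:w=\bot)$\;
    \lIf{$W=\infty$ {\bf and} $\lambda=U$}{$w\gets1$\label{ln:seed}}
    For one block, send $\lambda$ and the status (weighed or not). Among the messages of the opposite status, keep the smallest label $p$ and the number $c$ of times it was received\label{ln:probe}\;
    $\var{offer}\gets\infty$ if there was no such message; else $\langle\lambda,p\rangle$ if $w\neq\bot$, and $\langle p,\lambda\rangle$ if $w=\bot$\;
    $\langle A,B\rangle\gets\Min(\var{offer})$ \tcp*{$A=B=\infty$ if no offer is heard}
    $d\gets c$ if $\var{offer}=\langle A,B\rangle\neq\infty$, and $d\gets0$ otherwise\;
    $a^-\gets\Min(d:\lambda=A)$; \ $a^+\gets\Max(d:\lambda=A)$; \ $w_A\gets\Min(w:\lambda=A,\ w\ne\bot)$\;
    $b^-\gets\Min(d:\lambda=B)$; \ $b^+\gets\Max(d:\lambda=B)$\;
    \If{$A\neq\infty$}{
      \uIf{$a^-<a^+$}{
        \lIf{$\lambda=A$}{$w\gets\bot$, and if $d=a^+$ set the serial number to $j$}
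      }
      \uElseIf{$b^-<b^+$}{
        \lIf{$\lambda=B$ {\bf and} $d=b^+$}{set the serial number to $j$}
      }
      \lElseIf{$\lambda=B$}{$w\gets w_A\,a^+/b^+$}
    }
  }
  \For(\tcp*[f]{Summing Part}){$j=1$ \KwTo $N$}{
    $\langle X,w_X\rangle\gets\Min(\langle\lambda,w\rangle:\var{reported}=0,\ w\ne\bot)$\;
    \If{$X\neq\infty$}{
      \lIf{$X=\lambda$}{$\var{reported}\gets1$}
      \lIf{the supervisor bit of $X$ is set}{$\sigma\gets\sigma+w_X$}
      \lIf{the message of $X$ is $m$}{$\omega\gets\omega+w_X$}
      \lIf{the message of $X$ is at most $m$, and was not that of iteration $j-1$}{$\var{rank}\gets\var{rank}+1$}
    }
  }
  $\var{count}\gets\ell\,\omega/\sigma$\;
  \lIf{$\Max_N(\var{error})=0$}{\Return $\langle\var{count},\var{rank}\rangle$}
}
\end{algorithm}

\subsection{Analysis of \Mults}

\begin{lemma}
\label{lem:weigh}
Let $N\geq n$, and consider an attempt in which all floods are exact. After its Weighing Part there is an integer $u\in[1,n]$ such that, for every class $X$, all nodes of $X$ have weight $|X|/u$.
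\end{lemma}

\begin{proof}
We maintain the following invariant: the nodes of a class have the same $w$, and there is an integer $u\in[1,n]$ such that every weighed class $X$ has weight $|X|/u$. Initially no class is weighed. Line~\ref{ln:seed} acts only when no class is weighed, and then the invariant holds with $u=|U|$. After that line some class is weighed. If all are, then no offer is made and nothing changes any more. Otherwise the union graph of the block in Line~\ref{ln:probe} has a link between a weighed and an unweighed node. So the smallest offer $\langle A,B\rangle$ exists, $A$ is weighed, $B$ is not, and some link joins them.

We claim that at each node of $A\cup B$, the value $d$ is the number of messages received from the other class in that block. If a node of $A$ heard from $B$, then its label $p$ is at most $B$. Its offer $\langle A,p\rangle$ is at least $\langle A,B\rangle$, so $p=B$, and $c$ is the required number. Likewise, a node of $B$ that heard from $A$ has $p\le A$ and $\langle p,B\rangle\geq\langle A,B\rangle$, so $p=A$. A node that did not hear from the other class does not offer $\langle A,B\rangle$, and has $d=0$. This proves the claim.

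If $d$ is not constant on $A$, then $A$ is split into two nonempty unweighed classes, because the serial number $j$ is new. Otherwise, if $d$ is not constant on $B$, the same happens to $B$. In both cases all other classes keep their sizes and weights. In the remaining case, counting the links of all rounds of the block from both sides gives $|A|a^+=|B|b^+>0$. So $B$ receives the weight $(|A|/u)\,a^+/b^+=|B|/u$. The invariant is preserved in all three cases.

Consider twice the number of classes plus the number of weighed classes. This quantity is positive, never decreases, and is at most $3n$. The three cases increase it by $1$, $2$ and $1$, respectively. Hence one of the $3N$ iterations has no offer, and from then on all classes are weighed.
\end{proof}

\begin{theorem}
\label{thm:mult}
Consider an ADCS with a $\cT$-connected evolving graph, and let $n\le N<6n$. Then $\Mults(N)$ returns to each node the multiplicity and the rank of its input message. It stops at all nodes simultaneously within $O(\cT nD)$ rounds, with messages and memory of $O(\log n+\log\cT)$ bits.
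\end{theorem}

\begin{proof}
Suppose that all floods of an attempt are exact. The Summing Part then lists each class once, in increasing order of labels, so classes with the same message are consecutive. Hence $\var{rank}$ is correct. By Lemma~\ref{lem:weigh}, at the end $\sigma=\ell/u$, and $\omega=k/u$ where $k$ is the multiplicity of $m$. So $\var{count}=k$. Every weight and every partial sum is a number of nodes divided by an integer in $[1,n]$, so no flag is set.

Suppose instead that some checked flood is not exact. A node that started with the extremum ends with it, and some other node does not. The union graph of the next block is connected, so two nodes with different results hear each other and set their flags.

The flood of the flags is exact by Lemma~\ref{lem:flood}. Therefore all nodes return together, with correct values, at the latest for the first $s\geq D$. An attempt takes $O(Ns)$ blocks, and so all attempts take $O(nD)$ blocks.

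The pair $(p,c)$ is maintained while reading messages one at a time: a smaller label replaces $p$ and resets $c$ to $1$, and an equal label increments $c$. In every attempt, exact or not, serial numbers are at most $3N$, the counts $c$ are at most $n\cT$, and stored fractions have terms at most $N$. A node stores and sends a constant number of such items and of input messages.
\end{proof}

\section{Counting the Nodes of the System}
\label{sec:count}

It remains to construct \Bound and \Fraction. Neither may assume any bound on $n$, and \Fraction has to be correct even while its guess of the expansion is wrong.

\subsection{The \Bound and \Fraction Algorithms}

Each node $v$ holds an integer \emph{potential} $\Phi[v]\geq0$. The \emph{sharing rule} has two integer parameters, a size estimate $K\geq1$ and a level $L\geq2K$. A node is \emph{active} when its potential is at least $L$. In each round every node sends its potential and computes two numbers:
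\begin{itemize}
\item $\var{in}(v)$ is the number of active neighbors $u$ with $\Phi[u]>\Phi[v]$;
\item $\var{out}(v)$ is the number of neighbors $u$ with $\Phi[u]<\Phi[v]$ if $v$ is active, and $0$ otherwise.
\end{itemize}
It then sets
\begin{equation}
\Phi[v]\gets\Phi[v]+\var{in}(v)-\min\{\var{out}(v),K\}\ .
\label{eq:rule}
\end{equation}
Thus an active node gives one unit to each poorer neighbor, but pays for at most $K$ of them. Potentials stay nonnegative. If $n\le K$, every unit is paid for and the total is preserved.

\Bound (Algorithm~\ref{alg:bound}) puts all potential on the supervisors, applies the rule, and accepts $K$ if all nodes end up active.

\begin{algorithm}[htbp]
\caption{\Bound, for each node.}
\label{alg:bound}
\DontPrintSemicolon
\For{$K=\ell,2\ell,4\ell,\dots$}{
  $L\gets2K$; \ $\Phi\gets K^2/\ell$ at a supervisor, and $\Phi\gets0$ elsewhere\;
  apply rule~\eqref{eq:rule} for $K^2$ blocks\;
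  $\var{alarm}\gets1$ if $\Phi<L$, and $0$ otherwise\;
  \lIf{$\Max_K(\var{alarm})=0$}{\Return $K$}
}
\end{algorithm}

A single supervisor of small degree needs quadratic time to hand out that much potential, even on an expander. \Fraction therefore starts with little potential and doubles it between \emph{phases} of sharing. It consists of \emph{trials} (Algorithm~\ref{alg:trial}), each with an estimate $K=2^a\ell$, $a\geq1$, and a guess $\eta$ of the isoperimetric number. The trials are run in the following order until one returns a value.
\begin{itemize}
\item If $\imin$ is known, then $\eta=\eta_0$, and $K$ runs increasingly through the values $2^a\ell\geq\eta_0$.
\item If $\imin$ is unknown, then for $j=1,2,\dots$ and for $a=1,\dots,j$, we use $K=2^a\ell$ and $\eta=2^{a-j}$.
\end{itemize}
In both cases $\eta\le\max\{1,\imin\}$ and $\eta\le K$.

\begin{algorithm}[htbp]
\caption{One trial of $\Fraction(M)$ with $K=2^a\ell$ and guess $\eta$, for each node. The parameters are $L=8\cT K$, $b=\lceil13L/\eta\rceil\lceil\log(12K)\rceil$, $F=\lceil K/\max\{1,\eta\}\rceil$ and $q=\lceil\log(16K^2)\rceil$.}
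\label{alg:trial}
\DontPrintSemicolon
\SetKwProg{Proc}{procedure}{}{}
$\Scale(\text{supervisors},\,a-1)$ \tcp*{test the estimate}
$\var{alarm}\gets1$ if $\Phi<L$, and $0$ otherwise\;
\lIf{$\Max_F(\var{alarm})=1$}{the trial fails}
$\Scale(M,\,q)$ \tcp*{measure the set $M$}
$y^-\gets\Min_F(\Phi)$; \ $y^+\gets\Max_F(\Phi)$\;
\lIf{$y^+-y^->6L$}{the trial fails}
\Return the fraction with denominator at most $K$ that is within $6/2^q$ of $y^-/(2^qL)$\;
\BlankLine
\Proc{$\Scale(X,\var{phases})$}{
  $\Phi\gets L$ at a node of $X$, and $\Phi\gets0$ elsewhere\;
  \For{$\var{phase}=1$ \KwTo $\var{phases}$}{
    $\Phi\gets2\Phi$\;
    apply rule~\eqref{eq:rule} for $b$ blocks\;
  }
}
\end{algorithm}

\subsection{Analysis of \Bound and \Fraction}

We first show that an estimate $K<n$ is always rejected. We then study the sharing rule for $K\geq n$, and use the results to show that large estimates are accepted. The first lemma adapts Lemma~5.1 of~\cite{CDM} to our rule and to doublings.

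\begin{lemma}
\label{lem:few}
Let $n$ be arbitrary and $L\geq2K$. Consider a sequence of steps, each of which is a round of rule~\eqref{eq:rule} or a doubling of all potentials. If there are $k$ doublings and the initial total potential is at most $2^{-k}KL/2$, then at most $K$ nodes are ever active.
\end{lemma}

\begin{proof}
A potential decreases only in a round that the node begins active, and by at most $K$. So a node that has been active keeps a potential of at least $L-K\geq L/2$.

Suppose that more than $K$ nodes are ever active, and let $t$ be the first time by which this has happened. Choose a set $S$ of $K+1$ nodes that have been active by time $t$, including all that were active before $t$. In a round that starts before time $t$, every active node $u$ lies in $S$. The graph is simple, so $u$ gives at most $\min\{\var{out}(u),K\}$ units to the other $K$ nodes of $S$, and this is what $u$ pays. Hence such a round does not increase the total potential of $S$. At time $t$ this total is therefore at most $KL/2$. But it is at least $(K+1)L/2$, a contradiction.
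\end{proof}

\begin{lemma}
\label{lem:alarm}
In every iteration of \Bound and every trial of \Fraction, the flood of the alarm gives the same result at all nodes. If the result is $0$, then $n\le K$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:few} applies, since $K^2=KL/2$ in \Bound, and $2^{a-1}\ell L=KL/2$ in a trial. So at most $K$ nodes start the flood without an alarm. If some node has an alarm, the flood is exact by Lemma~\ref{lem:flood}; for a trial we use here that $\max\{1,\eta\}\le\max\{1,\imin\}$. If no node has one, all nodes obtain $0$, and all $n$ of them are active.
\end{proof}

We now define the measure of progress. Fix reals $\theta$ and $\kappa\geq2$, which are used only in the analysis. The \emph{excess} of a set $S\subseteq V$ and the \emph{maximum excess} are
\[
h(S)=\sum_{v\in S}(\Phi[v]-\theta)-\kappa|S|(n-|S|)\ ,
\qquad\qquad
H=\max_{S\subseteq V}h(S)\ \geq\ h(\emptyset)=0\ .
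\]
An \emph{inversion} of $S$ is a pair of nodes $u\notin S$ and $v\in S$, adjacent or not, with $\Phi[u]\geq\Phi[v]$. Let $I(S)$ be the number of inversions. Potential can enter $S$ only along inversions. The next lemma shows that a set with many inversions is far from the maximum.

\begin{lemma}
\label{lem:inv}
For all potentials and every $S\subseteq V$, we have $h(S)+\kappa I(S)\le H$.
\end{lemma}

\begin{proof}
Number the nodes $1,\dots,n$ by nonincreasing potential. Among equal potentials, put the nodes outside $S$ first. For $R\subseteq V$, let $J(R)$ be the number of pairs $u<v$ with $u\notin R$ and $v\in R$. Then $J(S)=I(S)$, and $J(R)=\sum_{v\in R}v-|R|(|R|+1)/2$. Define
\[
f(R)=h(R)+\kappa J(R)=\sum_{v\in R}(\Phi[v]-\theta+\kappa v)+\kappa\,\varphi(|R|)\ ,
\qquad\text{where}\quad
\varphi(k)=-k(n-k)-\frac{k(k+1)}{2}\ .
\]
Note that $\varphi(k+1)+\varphi(k-1)-2\varphi(k)=1$. Let $R$ be a maximizer of $f$ of the largest size. If $v\notin R$ and $v+1\in R$ for some $v$, then
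\[
f(R\cup\{v\})+f(R\setminus\{v+1\})-2f(R)=\Phi[v]-\Phi[v+1]-\kappa+\kappa\geq0\ .
\]
Since $f(R\setminus\{v+1\})\le f(R)$, the larger set $R\cup\{v\}$ would also be a maximizer. So there is no such $v$, and $R=\{1,\dots,k\}$ for some $k\geq0$. Then $J(R)=0$, and $f(S)\le f(R)=h(R)\le H$.
\end{proof}

A subscript $t$ will denote a value at time $t$, where round $t$ leads from time $t$ to time $t+1$. Let $e_t(S)$ be the number of links of round $t$ between an active node of $S$ and a node outside $S$.

\begin{lemma}
\label{lem:round}
Let $n\le K$. In every round of rule~\eqref{eq:rule} and for every $S\subseteq V$,
\[
h_{t+1}(S)\ \le\ h_t(S)+2I_t(S)-e_t(S)\ \le\ H_t-e_t(S)\ .
\]
In particular, $H_{t+1}\le H_t$.
\end{lemma}

\begin{proof}
Every unit is paid for, so only the links between some $v\in S$ and some $u\notin S$ change $h(S)$. Let $\chi=1$ if $v$ is active, and $\chi=0$ otherwise. If $\Phi_t[v]>\Phi_t[u]$, the link contributes $-\chi$. Otherwise its endpoints form an inversion, and it contributes at most $1\le2-\chi$. Different links have different pairs of endpoints, so summing gives the first inequality. The second follows from Lemma~\ref{lem:inv} and $\kappa\geq2$.
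\end{proof}

The next claim translates between excesses and single potentials.

\begin{claim}
\label{cl:single}
\emph{(i)} If $v\in S$, then $h(S)\le H+\Phi[v]-\theta+\kappa(n-1)$.

\emph{(ii)} Every node $v$ satisfies $\theta-\kappa n-(H-h(V))\le\Phi[v]\le\theta+\kappa n+H$.

\emph{(iii)} Let $n\le K$. If all potentials lie in $[x,y]$, then they lie in $[x-2n,y+2n]$ after any number of rounds of rule~\eqref{eq:rule}.
\end{claim}

\begin{proof}
For (i), we have $h(S)-h(S\setminus\{v\})=\Phi[v]-\theta+\kappa(2|S|-n-1)$, with $|S|\le n$ and $h(S\setminus\{v\})\le H$. Part (ii) follows from $h(\{v\})\le H$ and from $h(V\setminus\{v\})=h(V)-(\Phi[v]-\theta)-\kappa(n-1)\le H$.

For (iii), take $\kappa=2$. With $\theta=y$, initially $H=0$. With $\theta=x$, initially $H=h(V)$. Both equalities persist, because $H$ does not increase, $h(V)$ is constant, and $H\geq\max\{0,h(V)\}$. Now apply (ii).
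\end{proof}

Connectivity alone makes the maximum excess fall by one in every block, which is enough for \Bound.

\begin{lemma}
\label{lem:accept}
In an iteration of \Bound with $K\geq3n$, all nodes are active at the end of the sharing.
\end{lemma}

\begin{proof}
Take $\kappa=2$, and let $\theta=K^2/n$ be the average potential. Then $\theta\geq3K\geq L+3n$ and $h(V)=0$, and initially $H\le K^2$.

Consider a block at whose end $H>0$, and let $S$ attain the maximum at that time. Then $S$ is neither empty nor $V$, so some round of the block has a link leaving $S$. Let $t$ be the last such round, and let $v\in S$ be an endpoint of such a link. The excess of $S$ does not change in the rest of the block, so the block ends with $H=h_{t+1}(S)$. If $v$ is active at time $t$, then $h_{t+1}(S)\le H_t-1$ by Lemma~\ref{lem:round}. Otherwise $\Phi_{t+1}[v]\le L+n$, and Claim~\ref{cl:single}(i) gives
\[
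h_{t+1}(S)\le H_{t+1}+L+n-\theta+2(n-1)\le H_{t+1}-2\ .
\]
As $H$ never increases, in both cases it falls by at least $1$ over the block.

Hence $H=0$ after $K^2$ blocks. By Claim~\ref{cl:single}(ii), every potential is then at least $\theta-2n\geq L$.
\end{proof}

To profit from expansion, we have to count the links of all rounds of a block and not only of one. A set may regain later in the block what it has lost earlier. Taking $\kappa$ proportional to $\cT$ limits this effect.

\begin{lemma}
\label{lem:phase}
In a trial with $n\le K$ and $\eta\le\imin$, every potential is within $3L$ of the average potential at the end of each call of \Scale.
\end{lemma}

\begin{proof}
The property holds for the initial potentials, which are $0$ or $L$. We show that a phase preserves it. Let $\mu\geq0$ be the average after the doubling. At that time all potentials are within $6L$ of $\mu$. By Claim~\ref{cl:single}(iii), they stay within $6L+2n\le13L/2$ of $\mu$ throughout the phase. Take
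\[
\kappa=4\cT\qquad\text{and}\qquad\theta=\max\{\mu,2L\}\ .
\]
Then $\kappa n\le L/2$, and $H\le6LK$ just after the doubling.

Consider a block from time $t$ to time $t'=t+\cT$. Let $S$ attain $H_{t'}$, and let $k=\min\{|S|,n-|S|\}$. Since $\theta\geq\mu$,
\begin{equation}
H_{t'}\ \le\ \sum_{v\in S}(\Phi_{t'}[v]-\mu)\ =\ \sum_{v\notin S}(\mu-\Phi_{t'}[v])\ \le\ \frac{13L}{2}\,k\ .
\label{eq:size}
\end{equation}
By Claim~\ref{cl:single}(i), every $v\in S$ has $\Phi_{t'}[v]\geq\theta-\kappa n\geq3L/2$. A node gains at most $\cT n\le L/8$ units in a block. So all nodes of $S$ are active throughout the block, and every link that leaves $S$ in the union graph is counted by some $e_r(S)$. Hence
\begin{equation}
\sum_{r=t}^{t'-1}e_r(S)\ \geq\ \eta k\ .
\label{eq:cut}
\end{equation}

For $t\le r\le t'$, put $g_r=H_t-h_r(S)$. By Lemmas~\ref{lem:inv} and~\ref{lem:round}, $0\le\kappa I_r(S)\le H_r-h_r(S)\le g_r$. The first inequality of Lemma~\ref{lem:round} therefore gives, for $r<t'$,
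\[
g_{r+1}\ \geq\ g_r-2I_r(S)+e_r(S)\ \geq\ \Big(1-\frac1{2\cT}\Big)g_r+e_r(S)\ .
\]
We unroll this recurrence, using $(1-1/(2\cT))^{\cT}\geq1/2$, and then apply~\eqref{eq:cut} and~\eqref{eq:size}:
\[
H_t-H_{t'}\ =\ g_{t'}\ \geq\ \frac12\sum_{r=t}^{t'-1}e_r(S)\ \geq\ \frac{\eta k}{2}\ \geq\ \frac{\eta}{13L}\,H_{t'}\ .
\]

So each block divides $H$ by at least $1+\eta/(13L)$. By Bernoulli's inequality, $\lceil13L/\eta\rceil$ blocks at least halve it. After the $b$ blocks of the phase, $H\le6LK/(12K)=L/2$. Claim~\ref{cl:single}(ii) now gives $\Phi[v]\le\theta+L\le\mu+3L$ for every $v$. For the lower bound, if $\theta=\mu$, then $h(V)=0$ and the same claim gives $\Phi[v]\geq\mu-L$. Otherwise $\mu<2L$, and $\Phi[v]\geq0>\mu-2L$.
\end{proof}

We can now prove the two guarantees used in Section~\ref{sec:all}.

\begin{theorem}
\label{thm:bound}
In an ADCS with a $\cT$-connected evolving graph, \Bound returns a common integer $N$ with $n\le N<6n$. It stops at all nodes simultaneously within $O(\cT n^2)$ rounds, with messages and memory of $O(\log n+\log\cT)$ bits.
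\end{theorem}

\begin{proof}
By Lemma~\ref{lem:alarm}, all nodes return in the same iteration, and only with $K\geq n$. By Lemma~\ref{lem:accept}, they return at the latest for the first $K\geq3n$, which is less than $6n$. An iteration takes $K^2+K$ blocks, and these sum to $O(n^2)$. A potential starts at most at $K^2$ and grows by less than $n$ per round, so it is $O(\cT n^3)$. Rule~\eqref{eq:rule} needs only two further counters.
\end{proof}

\begin{theorem}
\label{thm:fraction}
In an ADCS with a $\cT$-connected evolving graph, $\Fraction(M)$ returns $|M|/n$ for every $M\subseteq V$. It stops at all nodes simultaneously within $O(\tau)$ rounds, with $\tau$ as in Equation~\eqref{eq:tau}, and uses messages and memory of $O(\log n+\log\cT)$ bits.
\end{theorem}

\begin{proof}
We first show that no trial returns a wrong value. By Lemma~\ref{lem:alarm}, either all nodes fail at the alarm, or all continue and $n\le K$. In the second case the later floods are exact by Lemma~\ref{lem:flood}, so the nodes again decide alike. Moreover, the rounds preserve the total potential, so the average after $\Scale(M,q)$ is $\mu=2^qL|M|/n$. It lies between $y^-$ and $y^+$. If $y^+-y^-\le6L$, then $|M|/n$ is within $6/2^q$ of $y^-/(2^qL)$. Two different fractions with denominators at most $K$ differ by at least $1/K^2>12/2^q$. So the returned fraction exists, is unique, and equals $|M|/n$.

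Next, a trial with $K\geq8n$ and $\eta\le\imin$ does not fail. After the first call of \Scale the average is $KL/(2n)\geq4L$, so all nodes are active by Lemma~\ref{lem:phase}. After the second call, the same lemma gives $y^+-y^-\le6L$.

A trial has $O(\log K)$ phases. Since $\eta\le K$, it takes $O(\cT(K/\eta)\log^2K)$ blocks, floods included. If $\imin$ is known, the last trial has $K<16n$, and the sum over all trials is $O(\cT n\log^2 n/\imin)$ blocks. If $\imin$ is unknown, the $j$ trials with index $j$ all have $K/\eta=2^j\ell$, and together take $O(j\,\cT\,2^j\ell\log^2(2^j\ell))$ blocks. Take the least $K=2^a\ell\geq8n$ and the largest power of two $\eta\le\min\{1,\imin\}$. This pair is tried at an index $j$ with
\[
2^j\ell\ =\ K/\eta\ <\ \frac{32n}{\min\{1,\imin\}}\ \le\ 16n^2\ .
\]
So the total is $O(\cT n\log^3 n/\min\{1,\imin\})$ blocks. In both cases this is $O(\tau)$ rounds.

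Finally, in every trial that is run, the numbers $K$, $L$, $1/\eta$, $2^a$ and $2^q$ and the number of rounds are polynomially bounded in $n$ and $\cT$. A round adds less than $n$ to a potential, and the doublings of one call multiply it by at most $\max\{2^a,2^q\}$. So potentials are polynomially bounded as well, even when $K<n$. The returned fraction is found by trying numerators and denominators one at a time.
\end{proof}

\section{Discussion and Open Problems}

With logarithmic memory, anonymous nodes can solve \allall in $O(\cT n^2)$ rounds on every ADCS. For constant $\cT$ they can solve it in near-linear time on vertex expanders, without being told that the network expands. Three questions remain open. The first is whether quadratic time is necessary under the memory limit; the bound of~\cite{Dutta} applies only to token forwarding. The second is whether $O(\cT nD)$ rounds suffice when $D$ is unknown. By Theorem~\ref{thm:mult}, the only obstacle is to obtain a linear bound on $n$ that quickly in networks with small temporal diameter but sparse cuts. The third is whether the factor $\cT^2$ in $\tau$, which comes from the choice $\kappa=4\cT$ in Lemma~\ref{lem:phase}, can be reduced to $\cT$.

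\end{document}
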